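# Tame Bilevel Optimization with a Merely Convex Lower Level: A Generic Global Polyak–Łojasiewicz Inequality for Regularized Gap Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many first-order bilevel methods need a lower level that is strongly convex or satisfies a Polyak–Łojasiewicz (PL) inequality. The gap function method of Yao, Yin, Zeng and Zhang needs only convexity, but it can stall at infeasible points. We show that this failure is exceptional.

Consider a convex–concave lower level on compact convex sets, with definable (for example, semialgebraic) $C^1$ data. This includes coupled convex constraints under a uniform Slater condition. We prove that the gap function with proximal parameter $\gamma$ satisfies a global PL inequality, jointly in the variables of both levels, for all linear perturbations of the lower level in the unit cube outside a set of measure $O(1/\gamma)$. This order is sharp.

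For these perturbations and Lipschitz gradients, the single-loop Hessian-free method with penalty of order $k^\rho$, $0<\rho<1$, reduces the gap at rate $k^{-2\rho}$ from every starting point. Its decision variables converge for almost every linear perturbation of the upper level. If the sets are also polytopes and the data are $C^\infty$, then for almost all such perturbations, arbitrarily small noise makes the limit a strict local minimizer with probability one. For coupled constraints, this last conclusion requires linear independence of the active gradients at the limit.

## 1 Introduction

Bilevel optimization (BiO) selects an upper-level (UL) decision while anticipating the solution of a lower-level (LL) problem. In hyperparameter selection, adversarial training and Stackelberg games, the LL problem is often constrained, and its constraints often involve the UL variable. This gives the problem

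$$
\min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad y\in S(x):=\operatorname*{argmin}_{y'\in Y}\{f(x,y'):g(x,y')\le0\},\tag{1}
$$

where $f$ and $g=(g_1,\dots,g_p)$ are convex in $y$. Through the Lagrangian $\mathcal L=f+z^{\mathsf T}g$, it leads to BiO with a minimax lower level:

$$
\min_{x\in X,\,y\in Y,\,z\in Z}F(x,y,z)\quad\text{s.t.}\quad (y,z)\text{ is a saddle point of }\mathcal L(x,\cdot,\cdot)\text{ on }Y\times Z.\tag{2}
$$

Much of the theory of penalty methods assumes strong convexity, a PL inequality or an error bound for the LL problem, uniformly in $x$ [2, 3]. A small perturbation of the data cannot enforce these conditions. The solution of $\min_{y\in[0,1]}xy$ jumps at $x=0$, and adding a linear term only moves the jump.

Yao, Yin, Zeng and Zhang [1] avoid such assumptions. They encode LL optimality by one smooth, doubly regularized gap function and minimize the penalized objective with a single-loop Hessian-free method, BiC-GAFFA. They bound the stationarity residual of the penalized problem. Their feasibility bound, however, assumes that the penalized values stay bounded along the run, and they leave the analysis for (2) open.

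Bai, Zeng and Zhang [4] later studied approximately stationary sequences whose gap tends to zero. Under constraint qualifications, the accumulation points are C-stationary, a condition that allows descent directions. They show that this conclusion is sharp and design a different method to obtain M-stationarity. This leaves a basic question: *when the lower level is merely convex, does descent on the gap function actually solve the bilevel problem?*

We answer it for generic problems with tame data, in the sense described below. Further related work is in Appendix A.1.

- **A global PL inequality from convexity.** For definable data on compact convex sets, the gap function satisfies a global PL inequality in $(x,y,z)$ for all LL tilts outside a set of measure $O(1/\gamma)$ (Theorem 2.3). The LL solutions may be nonunique and discontinuous in $x$.

- **Feasibility and convergence without hypotheses on the run.** For these tilts and Lipschitz gradients, the gap is $O(K^{-2\rho})$ and the residual is $O(K^{-(1-\rho)/2})$, for every $\rho\in(0,1)$. The bounds in [1] are a conditional $O(K^{-\rho})$ and $O(K^{-(1-2\rho)/2})$, for $\rho<1/2$. For almost every UL tilt, the decision variables converge (Theorem 4.2).

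- **Convergence to strict local minimizers.** If the sets are also polytopes and the data are $C^\infty$, then for almost all such tilts the method with arbitrarily small noise converges almost surely to a strict local minimizer of (2), at rate $O(k^{-\rho})$ (Theorem 4.3). The same holds for (1) under a uniform Slater condition and linear independence at the limit (Corollary 4.4).

## 2 Regularized gap function and a global PL inequality

Let $x\in\mathbb R^n$, $y\in\mathbb R^m$, $z\in\mathbb R^p$ and $d=m+p$. Write $u=(y,z)$, $w=(x,u)$, $U=Y\times Z$ and $W=X\times U$.

*Definable*, or *tame*, refers to a fixed o-minimal structure on the real field [5, 6]. One such structure contains all semialgebraic sets and the exponential function. It therefore covers polynomial, logistic and softmax models, as well as norm and semidefinite constraints.

**Assumption 2.1.** The sets $X,Y,Z$ are nonempty, compact, convex and definable. The function $\mathcal L$ is definable and $C^1$ on an open set containing $W$. On $W$ it is convex in $y$ and concave in $z$.

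For problem (1) we take $Z=[0,\bar r]^p$ and use the following uniform Slater condition.

**(S)** There is $s_0>0$ such that every $x\in X$ admits $\hat y\in Y$ with $\max_i g_i(x,\hat y)\le-s_0$, and $\bar r s_0>\max_{X\times Y}f-\min_{X\times Y}f$.

Under (S), any saddle point on $Y\times Z$ or on $Y\times\mathbb R^p_+$ satisfies
$$\min f\le\mathcal L(x,y,z)\le\mathcal L(x,\hat y,z)\le\max f-s_0\|z\|_1,$$
so $\|z\|_1<\bar r$. Hence the feasible points of (2) are exactly those of (1) together with their LL multipliers.

For $a=(a_y,a_z)\in\mathbb R^d$, the *tilted* lower level is $\mathcal L+\langle a_y,y\rangle-\langle a_z,z\rangle$. In (1), this replaces $f$ by $f+\langle a_y,y\rangle$ and $g$ by $g-a_z$. Small tilts preserve (S).

With $v=(\theta,\lambda)$, the gap function of [1] for the tilted problem, with both proximal parameters equal to $\gamma>0$, is

$$
\mathcal G(w)=\max_{v\in U}H(w,v),\qquad H(w,v)=\mathcal L(x,y,\lambda)-\mathcal L(x,\theta,z)+\langle a,u-v\rangle-\frac{\|u-v\|^2}{2\gamma}.
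$$

The maximizer $v^*(w)$ is unique. Put $e(w)=u-v^*(w)$. Danskin's theorem gives

$$
\nabla_w\mathcal G(w)=\nabla_wH(w,v^*(w)),\qquad \nabla_a\mathcal G(w)=e(w).\tag{3}
$$

As shown in [1], $\mathcal G\ge0$ on $W$, and its zero set $\mathcal F$ is the feasible set of the tilted problem (2). Define
$$R(w)=\operatorname{dist}\big(0,\nabla_w\mathcal G(w)+\mathcal N_W(w)\big).$$

**Lemma 2.2.** *Under Assumption 2.1, every $w\in W$ satisfies*
$$\frac{\|e(w)\|^2}{2\gamma}\le\mathcal G(w)\le\frac{\|e(w)\|^2}{2\gamma}+R(w)\|e(w)\|.$$

A PL inequality therefore follows once $R$ controls $\|e\|$. The exceptional tilts are
$$\mathcal B_\gamma=\{a\in[-1,1]^d:\ \gamma R(w)<\|e(w)\|\text{ for some }w\in W\}.$$

**Theorem 2.3.** *Under Assumption 2.1, there is a constant $C_0$, depending only on $\mathcal L,X,Y,Z$, such that*
$$\operatorname{vol}(\mathcal B_\gamma)\le C_0/\gamma\qquad\text{for all }\gamma>0.$$
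*Almost every $a\in[-1,1]^d$ lies outside $\mathcal B_\gamma$ for all sufficiently large $\gamma$. If $a\in[-1,1]^d\setminus\mathcal B_\gamma$, then every $w\in W$ satisfies*

$$
\mathcal G(w)\le\frac{3\gamma}{2}R(w)^2,\qquad \operatorname{dist}(w,\mathcal F)^2\le6\gamma\,\mathcal G(w).\tag{4}
$$

*In particular, every stationary point of $\mathcal G$ on $W$ is then feasible.*

**Remark 2.4.** The residual $R$ includes the derivative in $x$, and (4) is false without it (Example 6.1). The proof uses the second identity in (3): the displacement $e$ is the derivative of the gap with respect to the tilt. If $R$ is much smaller than $\|e\|$, then either the offending point or its rescaled gap must move at speed of order $\gamma$ as $a$ varies. A bounded definable function can move that fast only on a set of measure $O(1/\gamma)$. The proofs are in Appendix A.3.

## 3 Gap function-based first-order algorithm

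We also tilt the UL objective, setting $F_b(w)=F(w)+\langle b,Jw\rangle$. Here $Jw$ denotes the decision variables: $Jw=w$ for problem (2), and $Jw=(x,y)$ for problem (1). The method takes inexact projected gradient steps on $F_b/c_k+\mathcal G$.

> **Algorithm 1.**
>
> **Input:** $(w^0,v^0)\in W\times U$; step sizes $\alpha$ and $\eta=\operatorname{diag}(\eta_1I_m,\eta_2I_p)$; penalties $c_k=c(k+1)^\rho$; perturbations $\xi^k$ with $\|\xi^k\|\le1/(k+1)$.
>
> **For** $k=0,1,\dots$, set
> $$v^{k+1}=\operatorname{Proj}_U\big(v^k+\eta\nabla_vH(w^k,v^k)\big),$$
> $$w^{k+1}=\operatorname{Proj}_W\Big(w^k-\alpha\Big[\tfrac1{c_k}\big(\nabla F_b(w^k)+\xi^k\big)+\nabla_wH(w^k,v^{k+1})\Big]\Big).$$

With $\xi^k=0$, this is Algorithm 2 of [1] with constant step sizes. For the Lagrangian and $\eta_2=\gamma$, it is BiC-GAFFA, except that $\lambda$ is clipped at $\bar r$. It uses no second derivatives and never projects onto the coupled constraint set. Nonzero perturbations are needed only in Theorem 4.3 and Corollary 4.4.

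## 4 Convergence analysis

### 4.1 General assumptions

**Assumption 4.1.** Assumption 2.1 holds, together with the following conditions.

1. $F$ is definable and $C^1$ near $W$. Both $\nabla F$ and $\nabla\mathcal L$ are Lipschitz on $W$.
2. $c>0$ and $0<\rho<1$.
3. $0<\eta_i\le1/(\ell_i+1/\gamma)$, where $\ell_1$ and $\ell_2$ are Lipschitz constants of $\nabla_y\mathcal L$ in $y$ and of $\nabla_z\mathcal L$ in $z$.
4. $0<\alpha<\min\{\eta_1,\eta_2,\bar\alpha\}$. Here $\ell$ is a Lipschitz constant of $\nabla H$ on $W\times U$, and
$$q=\max_i\sqrt{1-\eta_i/\gamma},\qquad \bar\alpha^{-1}=\ell(1+\gamma\ell)+\frac{(1+2\gamma^2)\ell^2}{1-q}.$$

### 4.2 Convergence results

As in [1], we measure stationarity by
$$\mathcal R_c(w)=\operatorname{dist}\big(0,\nabla F_b(w)+c\nabla\mathcal G(w)+\mathcal N_W(w)\big).$$
Call $\bar w$ *asymptotically stationary* if $\mathcal R_{c'_j}(w_j)\to0$ for some $w_j\to\bar w$ in $W$ and some $c'_j\to\infty$.

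**Theorem 4.2.** *Let Assumption 4.1 hold and let $a\in[-1,1]^d\setminus\mathcal B_\gamma$. Every run of Algorithm 1 has the following properties.*

*(i) $\mathcal G(w^k)=O(k^{-2\rho})$ and $\operatorname{dist}(w^k,\mathcal F)=O(k^{-\rho})$.*

*(ii) $\min_{K/2\le k\le K}\mathcal R_{c_k}(w^{k+1})=O(K^{-(1-\rho)/2})$.*

*(iii) The values $F_b(w^k)$ converge, and every accumulation point is feasible and asymptotically stationary.*

*(iv) For all $b$ outside a null set that does not depend on the run, the sequence $Jw^k$ converges.*

With $\rho=1/5$, some iterate has both gap and residual at most $\varepsilon$ after $O(\varepsilon^{-5/2})$ steps. The bounds of [1] give $O(\varepsilon^{-4})$, conditionally.

Stationarity alone cannot give local optimality (Example 6.4). The next theorem obtains it from the dynamics.

**Theorem 4.3.** *Let Assumption 4.1 hold for problem (2). Suppose that $X,Y,Z$ are polytopes, that $F$ and $\mathcal L$ are $C^\infty$ near $W$, and that the $\xi^k$ are independent and have densities.*

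*Then the following holds for almost every $a\in[-1,1]^d\setminus\mathcal B_\gamma$ and, given $a$, for almost every $b\in\mathbb R^{n+d}$. From every starting point, with probability one, $w^k$ converges to a strict local minimizer $\bar w$ of $F_b$ on $\mathcal F$, and*
$$\|w^k-\bar w\|=O(k^{-\rho}).$$

The polytopes may be degenerate, and there is no lower bound on the size of the noise. Taking $p=0$ covers convex minimization over any polytope, including linear programming.

For problem (1), say that *LICQ holds at $(x,y)$* if the gradients $\nabla_yg_i(x,y)$ of the active constraints remain linearly independent after projection onto the direction space of the smallest face of $Y$ containing $y$.

**Corollary 4.4.** *Consider problem (1) under Assumption 4.1. Suppose that $X,Y$ are polytopes, that $F,f,g$ are $C^\infty$, and that the $\xi^k$ are as in Theorem 4.3.*

*For almost every $a\in[-1,1]^d\setminus\mathcal B_\gamma$ whose tilted data satisfy (S), and almost every $b\in\mathbb R^{n+m}$, the sequence $(x^k,y^k)$ converges to a feasible point of the tilted problem from every starting point. With probability one, if LICQ holds at the limit, then the limit is a strict local minimizer of that problem and the rate is $O(k^{-\rho})$.*

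The proofs are in Appendices A.4 and A.5.

## 5 Extension to nonconvex and equilibrium lower levels

Without LL convexity, the inequality still holds near the zero set. Let $X$ and $U$ be compact, convex and definable. Let $H_0(w,v)$ be definable, with a Lipschitz gradient near $W\times U$. Suppose that $H_0$ is strongly concave in $v\in U$ and vanishes when $v=u$. Define $\mathcal G$, $e$ and $R$ from $H=H_0+\langle a,u-v\rangle$ as before.

With sufficiently smooth definable data, this includes Fukushima's gap function for a variational inequality [7]. It also includes the Moreau envelope gap of a nonconvex lower level with a small proximal parameter [8], whose zeros are the LL stationary points.

**Theorem 5.1.** *In this setting, for almost every $a\in[-1,1]^d$ there are $\varepsilon,C_a>0$ such that $\mathcal G(w)\le C_aR(w)^2$ whenever $w\in W$ and $\mathcal G(w)\le\varepsilon^2$.*

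The proof is in Appendix A.6.

## 6 Examples

In these examples $p=0$.

**Example 6.1 (the UL derivative is needed).** Let $X=[-2,2]$, $Y=[0,1]$ and $\mathcal L=xy$. Near $y=1/2$, whenever $0<\gamma|x+a|<1/2$, we have $\mathcal G=\gamma(x+a)^2/2$. Thus $\mathcal G>0$ and $\partial_y\mathcal G=0$. No choice of $a\in[-1,1]$ and $\gamma$ gives a PL inequality in $y$ alone.

**Example 6.2 (the order $1/\gamma$ is sharp).** Let $X=\{0\}$, $Y=[0,1]$, $\mathcal L=0$, $F_b=-y$ and $\gamma\ge1$. For $0<a\le1/\gamma$, the only LL solution is $y=0$. Yet $(y,\theta)=(1,1-\gamma a)$ is a fixed point of Algorithm 1, with $R=0$ and $\mathcal G>0$. Hence $(0,1/\gamma]\subset\mathcal B_\gamma$. The boundedness hypothesis of [1] fails along this run.

**Example 6.3 (definability cannot simply be dropped).** By Whitney's construction [9], there is a $C^2$ function $\phi$ on $\mathbb R^3$ whose critical values on a cube $X$ contain $[-2,2]$. Let $Y=[0,1]$ and $\mathcal L=\phi(x)y$. Given $a\in[-1,1]$ and $\gamma$, choose a critical point $x$ with $0<\gamma(\phi(x)+a)<1/2$. Then $(x,1/2)$ is an infeasible stationary point of $\mathcal G$. So $\mathcal B_\gamma=[-1,1]$ for every $\gamma$.

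**Example 6.4 (stationary points can approach a maximizer).** Let $X=[-1,1]$, $Y=[0,2]$, $\mathcal L=(y-x)^2/2$, $a=0$ and $F_b=x-2y$. On the feasible set, $F_b=-|x|$. For large $c$, the point $c^{-1}(-1-1/\gamma,\,1)$ has $\theta^*=0$ and $\mathcal R_c=0$. These points converge to the global maximizer.

## 7 Discussion and conclusion

The PL condition in the LL variable can fail for every small tilt of a convex lower level. For tame problems, its joint version holds for almost every tilt once $\gamma$ is large. That version suffices to prove feasibility and convergence of the gap function method. For smooth data on polytopes, small noise also removes the nonoptimal limits of (2).

**Limitations and future work.** The results concern the tilted problem. The tilt may be arbitrarily small, but $\gamma$ may then have to be large. The constant $C_0$ is not shown to be polynomial in the dimension, so our rates are not worst-case bounds over a function class.

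Local minimality is proved only for smooth data on polytopes. For (1) it also uses LICQ at the limit. With nonunique multipliers, a local minimizer in $(x,y,z)$ need not give one in $(x,y)$ [10], and we do not resolve that case.

## References

[1] W. Yao, H. Yin, S. Zeng, J. Zhang. Overcoming lower-level constraints in bilevel optimization: a novel approach with regularized gap functions. arXiv:2406.01992, 2024.

[2] H. Shen, Q. Xiao, T. Chen. On penalty-based bilevel gradient descent method. arXiv:2302.05185, 2023.

[3] J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. ICLR, 2024.

[4] X. Bai, S. Zeng, J. Zhang. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

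[6] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J., 1996.

[7] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program., 1992.

[8] R. Liu, Z. Liu, W. Yao, S. Zeng, J. Zhang. Moreau envelope for nonconvex bi-level optimization: a single-loop and Hessian-free solution strategy. ICML, 2024.

[9] H. Whitney. A function not constant on a connected set of critical points. Duke Math. J., 1935.

[10] S. Dempe, J. Dutta. Is bilevel programming a special case of a mathematical program with complementarity constraints? Math. Program., 2012.

[11] Z. Lu, S. Mei. First-order penalty methods for bilevel optimization. arXiv:2301.01716, 2023.

[12] Y. Shen, Y. He, W. Wang, Q. Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.

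[13] J. H. Alcantara, M. Inoue, A. Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.

[14] Z. Yang, R. Jiang, M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051, 2026.

[15] Q. Xiao, T. Chen. Unlocking global optimality in bilevel optimization: a pilot study. arXiv:2408.16087, 2024.

[16] E. M. Kalmoun. On local minimizers of the gap penalty for generalized bilevel programs. arXiv:2612.32369, 2026.

[17] X. Jiang, C. He, M. Hong, S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

[18] K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier, 1998.

[19] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. Math. Ann., 1983.

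[20] B. Teissier. The hunting of invariants in the geometry of discriminants. In *Real and Complex Singularities*, 1977.

[21] D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim., 2016.

[22] S. Scholtes, M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res., 2001.

[23] H. Th. Jongen, J.-J. Rückmann, V. Shikhman. MPCC: critical point theory. SIAM J. Optim., 2009.

[24] X. M. Hu, D. Ralph. Convergence of a penalty method for mathematical programming with complementarity constraints. J. Optim. Theory Appl., 2004.

[25] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[26] D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. Found. Comput. Math., 2022.

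[27] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

## A Appendix

Section A.1 reviews further work, and Section A.2 collects facts on definable functions. Sections A.3–A.6 give the proofs in the order of the statements.

### A.1 Additional related work

**Gap functions and genericity.** Classical results exclude infeasible stationary points of gap functions by assuming a positive definite Jacobian [7]. Kalmoun [16] studies spurious local minimizers of gap penalties for strongly monotone lower levels. Xiao and Chen [15] use joint PL conditions on the penalized objective to obtain global optimality in particular models. Jiang et al. [17] show that standard LL regularity is prevalent at almost every $x$, but not at every $x$.

Kurdyka's inequality [18] applies to definable functions, but only near a given level and with an unspecified desingularizing function. Our selection of worst points follows the spirit of his proof and of quantitative Sard theory [19]. Generic control of a parameter derivative by the other derivatives has a precedent in Teissier's idealistic Bertini theorem [20]. Generic tilts of single-level problems are studied in [21].

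**First-order algorithms.** Worst-case bounds for approximate KKT points appear in [11–13]. Yang, Jiang and Yue [14] prove Clarke stationarity for a randomized penalty iteration when the hyperobjective is locally Lipschitz. They also use limits of gradients of definable families.

Our nondegeneracy conditions adapt those for complementarity constraints [22, 23] to polytopes. Second-order conditions are known to improve the limits of penalty methods for such constraints [24]. Saddle avoidance for a fixed objective is studied in [25, 26]. In our setting the objective changes at every step, and its curvature grows without bound. The merit function in Section A.4 is adapted from [1].

### A.2 Facts on definable functions

We use the following standard results [5, 6].

- Sets described by first-order formulas in definable data are definable. Definable families of nonempty sets have definable selections.
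- A definable set is null unless it contains an open box. The domain of a definable function splits into finitely many cells on which the function is $C^1$.
- A definable function of one variable is piecewise monotone. In a definable family, the number of pieces is uniformly bounded.

**Lemma A.1.** *(i) If $\phi(a,\gamma)$ is a bounded definable function on a subset of $[-1,1]^d\times(0,\infty)$, then $\sup_\gamma\int\|\nabla_a\phi(a,\gamma)\|\,da<\infty$, where each integral is over the corresponding slice of the domain.*

*(ii) Let $\phi(b,\sigma)$ be definable on $O\times(0,1)$, with $O$ open. Suppose it converges pointwise to a finite limit $\phi_0(b)$ as $\sigma\downarrow0$. Then $\nabla_b\phi(b,\sigma)\to\nabla\phi_0(b)$ for almost every $b$.*

*Proof.* (i) On a line parallel to a coordinate axis, $\phi(\cdot,\gamma)$ has at most $N$ monotone pieces, with $N$ independent of the line and of $\gamma$. The integral of the absolute derivative along that line is at most $2N\sup|\phi|$. Apply Fubini's theorem in each coordinate.

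(ii) Subtracting the limit, assume $\phi_0=0$. The exceptional set is definable. Suppose it contains a box. By cell decomposition, we may shrink it to a box $O'$ such that $\phi$ is $C^1$ on some $O'\times(0,\sigma')$.

By monotonicity, at each $b\in O'$ some partial derivative has a nonzero limit in $[-\infty,\infty]$. Thus $O'$ is covered by the countably many definable sets
$$\{b:\ \pm\partial_i\phi(b,\sigma)\ge1/j\text{ for all }\sigma<1/j\}.$$
One of them contains a box. Integrating along a segment in direction $i$ contradicts $\phi\to0$. ∎

We also use one elementary observation. If $w(\cdot)$ maps an open set into $W$ and is differentiable at $a$, then

$$
Dw(a)^{\mathsf T}\zeta=0\qquad\text{for all }\zeta\in\mathcal N_W(w(a)).\tag{5}
$$

Indeed, $\langle\zeta,w(\cdot)\rangle$ attains its maximum at $a$.

### A.3 Proofs in Section 2

**Proof of Lemma 2.2.** The function $H(w,\cdot)$ is $1/\gamma$-strongly concave, is maximized at $v^*$, and vanishes at $u$. This gives the lower bound.

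The function $u'\mapsto H(x,u',v^*)+\|u'-v^*\|^2/(2\gamma)$ is convex on $U$ and vanishes at $v^*$. Its gradient inequality at $u$, with (3), gives
$$\mathcal G(w)+\frac{\|e\|^2}{2\gamma}\le\langle\nabla_u\mathcal G(w),e\rangle+\frac{\|e\|^2}{\gamma}.$$
Since $w-(0,e)\in W$, every $\zeta\in\mathcal N_W(w)$ has $\langle\zeta,(0,e)\rangle\ge0$. Hence $\langle\nabla_u\mathcal G(w),e\rangle\le R(w)\|e\|$. ∎

**Proof of Theorem 2.3.** The set $\{(a,\gamma):a\in\mathcal B_\gamma\}$ is definable. On it, choose a definable map $w(a,\gamma)\in W$ with $\gamma R<\|e\|$, and put
$$h(a,\gamma)=\sqrt{\tfrac{2\gamma}{3}\,\mathcal G(w(a,\gamma))}.$$
Here $e\ne0$, and Lemma 2.2 gives $0<\mathcal G\le3\|e\|^2/(2\gamma)$. Therefore
$$0<h\le\|e\|\le\operatorname{diam}U.$$

Fix $\gamma$. Almost every $a\in\mathcal B_\gamma$ is an interior point near which $w$ and $h$ are $C^1$. At such a point, let $\zeta\in\nabla_w\mathcal G+\mathcal N_W(w)$ have norm $R$. Differentiating $3h^2/(2\gamma)=\mathcal G$ in $a$, and using (3) and (5), we obtain
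$$\frac{3h}{\gamma}\nabla_ah=e+(D_aw)^{\mathsf T}\zeta.$$
Since $h\le\|e\|$ and $\|\zeta\|<\|e\|/\gamma$, division by $\|e\|/\gamma$ yields
$$\gamma\le3\|\nabla_ah\|+\|D_aw\|.$$
Both $h$ and $w$ are bounded and definable. Integrating over $\mathcal B_\gamma$ and applying Lemma A.1(i) gives $\gamma\operatorname{vol}(\mathcal B_\gamma)\le C_0$.

For fixed $a$, the set $\{\gamma:a\in\mathcal B_\gamma\}$ is a finite union of points and intervals. If it is unbounded, then $a\in\mathcal B_j$ for all large integers $j$. By Fatou's lemma, such tilts form a null set.

Now let $a\notin\mathcal B_\gamma$. Substituting $\|e\|\le\gamma R$ in Lemma 2.2 proves the first inequality in (4).

For the second, fix $0<\tau<(6\gamma)^{-1/2}$ and let $w'$ minimize $\sqrt{\mathcal G}+\tau\|\cdot-w\|$ over $W$. If $\mathcal G(w')>0$, optimality gives $R(w')\le2\tau\sqrt{\mathcal G(w')}$, which contradicts the first inequality. Thus $w'\in\mathcal F$ and $\tau\|w'-w\|\le\sqrt{\mathcal G(w)}$. Let $\tau\uparrow(6\gamma)^{-1/2}$. ∎

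### A.4 Proof of Theorem 4.2

Write $s=(w,v)$ and $\sigma_k=1/c_k$, and define
$$V(s)=\mathcal G(w)+\|v-v^*(w)\|^2.$$
The letter $\kappa$ denotes positive constants that may change between occurrences.

**Lemma A.2.** *Let $s^+$ result from one step of Algorithm 1, with $\sigma_k(\nabla F_b+\xi^k)$ replaced by any vector $h$. Then*
$$V(s^+)\le V(s)-\langle h,w^+-w\rangle-\frac{\|w^+-w\|^2}{2\alpha}-\frac{1-q}{2}\|v-v^*(w)\|^2.$$

*Proof.* Strong concavity makes $v^*$ Lipschitz with constant $\gamma\ell$. Hence $\nabla\mathcal G$ is Lipschitz with constant $\ell(1+\gamma\ell)$.

Put $\epsilon=\|v-v^*(w)\|$ and $\delta=\|w^+-w\|$. The function $H(w,\cdot)$ is separable in $\theta$ and $\lambda$. The projected gradient estimate for strongly convex functions [27, Theorem 10.29], applied to each block, gives $\|v^+-v^*(w)\|\le q\epsilon$. Consequently,
$$\|v^+-v^*(w^+)\|^2\le(q\epsilon+\gamma\ell\delta)^2\le q\epsilon^2+\frac{\gamma^2\ell^2\delta^2}{1-q}.$$
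Smoothness and the projection inequality for $w^+$ give
$$\mathcal G(w^+)\le\mathcal G(w)-\langle h,w^+-w\rangle-\frac{\delta^2}{\alpha}+\ell\epsilon\delta+\frac{\ell(1+\gamma\ell)}2\delta^2.$$
Add these inequalities. Then use $\ell\epsilon\delta\le\frac{1-q}2\epsilon^2+\frac{\ell^2\delta^2}{2(1-q)}$ and $\alpha\le\bar\alpha$. ∎

This proof uses neither compactness nor nonnegativity of $\mathcal G$. We will later apply it to a quadratic function on linear subspaces.

Put
$$V_k=V(s^k),\qquad \Delta_k=\|w^{k+1}-w^k\|+\|v^k-v^*(w^k)\|,\qquad r_k=\Delta_k/\sigma_k.$$
The preceding estimates show that $\|s^{k+1}-s^k\|\le2\Delta_k$ and $\|v^{k+1}-v^*(w^{k+1})\|=O(\Delta_k)$. The optimality condition of the projection defining $w^{k+1}$ gives

$$
R(w^{k+1})=O(\sigma_k+\Delta_k),\qquad \mathcal R_{c_k}(w^{k+1})=O(r_k+\|\xi^k\|).\tag{6}
$$

**Part (i).** Lemma A.2 and Young's inequality give
$$V_{k+1}\le V_k-\kappa\Delta_k^2+O(\sigma_k^2).$$
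By (4) and (6), also $V_{k+1}=O(\sigma_k^2+\Delta_k^2)$. Combining these bounds yields $(1+\kappa)V_{k+1}\le V_k+O(\sigma_k^2)$. Since $\sigma_{k+1}/\sigma_k\to1$, we obtain

$$
V_k=O(\sigma_k^2),\qquad \Delta_k=O(\sigma_k),\qquad \|u^k-v^k\|=O(\sigma_k).\tag{7}
$$

The last bound uses Lemma 2.2. The distance estimate follows from (4).

**Part (ii).** Let $\Psi_k=F_b(w^k)+V_k/\sigma_k$. Divide Lemma A.2 by $\sigma_k$ and add the smoothness inequality for $F_b$. This gives
$$\Psi_{k+1}\le\Psi_k-\kappa\frac{\Delta_k^2}{\sigma_k}+O(\Delta_k^2)+\|\xi^k\|\Delta_k+V_{k+1}\Big(\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\Big).$$
By (7) and Young's inequality, for large $k$,

$$
\Psi_{k+1}\le\Psi_k-\kappa\sigma_kr_k^2+O\big(\sigma_k-\sigma_{k+1}+\sigma_k\|\xi^k\|^2\big).\tag{8}
$$

The error is summable and is $o(\sigma_k)$. Since $\Psi_k$ is bounded below, it converges, and $\sum_k\sigma_kr_k^2<\infty$. By (6), $\sum_k\sigma_k\mathcal R_{c_k}(w^{k+1})^2<\infty$. The claim follows from $\sum_{K/2\le k\le K}\sigma_k\ge\kappa K^{1-\rho}$.

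**Part (iii).** The values converge because $V_k/\sigma_k\to0$. Accumulation points are feasible by (i).

Suppose an accumulation point $\bar w$ is not asymptotically stationary. By (6) and (7), there is $\epsilon>0$ such that $r_k\ge\epsilon$ whenever $k$ is large and $\|w^k-\bar w\|\le2\epsilon$. The sum of $\sigma_k$ over these indices is therefore finite. By (7), so is the total length of the corresponding steps.

The sequence returns infinitely often to the $\epsilon$-ball, so it eventually stays in the $2\epsilon$-ball. This contradicts $\sum_k\sigma_k=\infty$.

**Part (iv).** By (iii), all accumulation points have the same value. It suffices to show that, for almost every $b$, asymptotically stationary points with equal values have equal images under $J$.

The exceptional set is definable. Suppose it contains an open box. On that box, choose definable asymptotically stationary points $w_1(b),w_2(b)$ with a common value $\tau(b)$ and with $Jw_1(b)\ne Jw_2(b)$.

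Fix $i\in\{1,2\}$. The definable function
$$\sigma\mapsto\inf_{w\in W}\big\{\|w-w_i(b)\|+\mathcal R_{1/\sigma}(w)\big\}$$
has lower limit zero as $\sigma\downarrow0$. By monotonicity, it tends to zero. We can therefore choose a definable $w(b,\sigma)\to w_i(b)$ with $\mathcal R_{1/\sigma}(w(b,\sigma))\to0$.

Then $R(w(b,\sigma))=O(\sigma)$, and (4) gives
$$\psi(b,\sigma):=F_b(w(b,\sigma))+\mathcal G(w(b,\sigma))/\sigma\longrightarrow\tau(b).$$
By (5), at points of differentiability,
$$\|\nabla_b\psi-Jw(b,\sigma)\|\le\|D_bw(b,\sigma)\|\,\mathcal R_{1/\sigma}(w(b,\sigma)).$$
Apply Lemma A.1(ii) to $w$ and $\psi$. It gives $\nabla\tau(b)=Jw_i(b)$ almost everywhere, for both $i$. This is a contradiction. ∎

### A.5 Proofs of Theorem 4.3 and Corollary 4.4

We first show that the iterates settle on fixed faces. We then show that the smooth iteration on those faces is unstable unless the limit is a strict local minimizer.

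#### A.5.1 Generic nondegeneracy

For a face $A$ of a polytope, let $L_A$ be its direction space and $\Pi_A$ the orthogonal projection onto $L_A$. Put
$$T(w)=\big(\nabla_y\mathcal L(w),-\nabla_z\mathcal L(w)\big)+a,\qquad P(w)=-\nabla^2_{vv}H(w,u).$$
A point $w\in W$ is feasible exactly when $u$ minimizes $\langle T(w),\cdot\rangle$ over $U$. Taylor's formula gives the following expansion, which may be differentiated:

$$
H(w,v)=\langle T(w),u-v\rangle-\tfrac12\langle P(w)(u-v),u-v\rangle+O(\|u-v\|^3).\tag{9}
$$

Let $\bar w=(\bar x,\bar u)$ be feasible. Let $A$ and $B$ be the smallest faces of $X$ and $U$ containing $\bar x$ and $\bar u$. Let $C=\operatorname{argmin}_U\langle T(\bar w),\cdot\rangle$, which contains $B$. We use two facts about polytopes repeatedly.

- Every face containing a point sufficiently near $\bar u$ contains $B$. The same holds for $\bar x$ and $A$.
- A linear function sufficiently near $\langle T(\bar w),\cdot\rangle$ has all its minimizers over $U$ in $C$.

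Within the open set on which the data are smooth, define
$$\mathcal S=\{w\in\operatorname{aff}A\times\operatorname{aff}B:\ \Pi_CT(w)=0\}.$$
Call $\bar w$ *regular* if $\Pi_CDT(\bar w)$ maps $L_A\times L_B$ onto $L_C$. Then $\mathcal S$ is a manifold near $\bar w$. Call a regular point *critical* if it is critical for $F_b|_{\mathcal S}$, that is, if

$$
\nabla F_b(\bar w)+DT(\bar w)^{\mathsf T}\omega=(\nu,\mu)\quad\text{for some }(\omega,\nu,\mu)\in L_C\times L_A^\perp\times L_B^\perp.\tag{10}
$$

Regularity makes these multipliers unique. A critical point is *nondegenerate* if the following conditions hold.

- **(N1)** The Hessian of $F_b|_{\mathcal S}$ at $\bar w$ is nonsingular.
- **(N2)** If $A'\supset A$ is a face and $\nu\perp L_{A'}$, then $A'=A$.
- **(N3)** Let $D,E$ be faces between $B$ and $C$. If $\omega\in L_D+L_E$, then $L_D+L_E=L_C$. If $\mu\perp L_D\cap L_E$, then $L_D\cap L_E=L_B$.

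There are finitely many triples $(A,B,C)$. By (N1), there are therefore at most countably many nondegenerate critical points.

**Lemma A.3.** *For almost every $a$, all feasible points are regular and, for almost every $b\in\mathbb R^{n+d}$, all critical points are nondegenerate. For problem (1), the latter conclusion holds for almost every $b\in\mathbb R^{n+m}$ at all critical points satisfying LICQ.*

*Proof.* Fix a triple of faces. Apply Sard's theorem to $\Pi_C(T-a)$ on $\operatorname{aff}A\times\operatorname{aff}B$. For almost every $a$, the required surjectivity holds on all of $\mathcal S$.

The manifold $\mathcal P=\mathcal S\times L_C\times L_A^\perp\times L_B^\perp$, if nonempty, then has dimension $n+d$. Define
$$\beta(w,\omega,\nu,\mu)=(\nu,\mu)-\nabla F(w)-DT(w)^{\mathsf T}\omega.$$
Equation (10) says that $\beta=b$. The multipliers parametrize the normal space of $\mathcal S$ bijectively, so $D\beta$ is nonsingular exactly when (N1) holds. Sard's theorem gives (N1) for almost every $b$.

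Conditions (N2) and (N3) fail only when the multipliers lie in a finite union of proper subspaces. This is a null subset of $\mathcal P$, and its image under $\beta$ is null.

For problem (1), write $B=B_Y\times B_Z$. Let $I$ index the factors of $C$ equal to $[0,\bar r]$; these are the active constraints. Restrict $\mathcal P$ to the open set where the vectors $\Pi_{B_Y}\nabla_yg_i$, $i\in I$, are independent. The $z$-components of $\beta$ are
$$\beta_{z,i}=\mu_{z,i}-\langle\nabla_yg_i,\omega_y\rangle.$$
We can give $\beta_z$ any value by changing $\omega_y$ within $L_{B_Y}$ and changing $\mu_{z,i}$ for $i\notin I$. These changes affect neither (N2) nor (N3).

Thus $\{\beta_z=0\}$ is a manifold of dimension $n+m$. In each of its fibers over $\mathcal S$, the violations still lie in finitely many proper subspaces. Moreover, the derivative of the restriction of $\beta$ has the same kernel as $D\beta$. The preceding argument applies to this restriction. ∎

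#### A.5.2 Identification of the faces

**Lemma A.4.** *Suppose $a\notin\mathcal B_\gamma$ and $w^k\to\bar w$, with $\bar w$ regular. Then $\bar w$ is critical. If it is nondegenerate, there are faces $D,E$ between $B$ and $C$ such that*

$$
L_D+L_E=L_C,\qquad L_D\cap L_E=L_B,\tag{11}
$$

*and $(x^k,u^k,v^k)\in\operatorname{ri}(A\times D\times E)$ for all large $k$.*

*Proof.* **Step 1: multipliers.** The projections provide vectors $\nu^k,\mu_u^k,\mu_v^k$ whose linear functions are minimized at $x^k,u^k,v^k$ over $X,U,U$, respectively. They satisfy
$$(\nu^k,\mu_u^k)=\sigma_k\nabla F_b(w^k)+\nabla_wH(s^k)+O(\epsilon_k),\qquad \mu_v^k=-\nabla_vH(s^k)+O(\epsilon_k),$$
where $\epsilon_k=\sigma_k(r_{k-1}+1/k)$. By (7) and (9),

$$
\begin{aligned}
(\nu^k,\mu_u^k-\mu_v^k)&=\sigma_k\nabla F_b(w^k)+DT(w^k)^{\mathsf T}(u^k-v^k)+O(\epsilon_k+\sigma_k^2),\\
T(w^k)&=\mu_v^k+P(w^k)(u^k-v^k)+O(\epsilon_k+\sigma_k^2).
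\end{aligned}\tag{12}
$$

In particular, $\mu_u^k$ and $\mu_v^k$ tend to $T(\bar w)$. For large $k$ we thus have $u^k,v^k\in C$, $\nu^k\perp L_A$ and $\mu_u^k,\mu_v^k\perp L_B$.

Call a subsequence *slow* if $r_{k-1}\to0$ along it. Such subsequences exist because $\sum\sigma_kr_k^2<\infty$ and $\sum\sigma_k=\infty$. Along one, the vectors below are bounded, and (12) shows that each cluster point solves (10). So $\bar w$ is critical, and uniqueness gives

$$
\sigma_k^{-1}\big(u^k-v^k,\ \nu^k,\ \mu_u^k-\mu_v^k\big)\longrightarrow(\omega,\nu,\mu).\tag{13}
$$

Assume now that $\bar w$ is nondegenerate. Refine the subsequence so that the smallest faces $A',D,E$ containing $x^k,u^k,v^k$ are constant. Then (13) gives $\nu\perp L_{A'}$, $\omega\in L_D+L_E$ and $\mu\perp L_D\cap L_E$. By (N2) and (N3), $A'=A$ and (11) holds.

Write $\omega=\omega_D-\omega_E$ with $\omega_D\in L_D$ and $\omega_E\in L_E$. This decomposition is unique modulo $L_B$. Therefore

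$$
(u^k-\bar u)/\sigma_k\to\omega_D,\qquad (v^k-\bar u)/\sigma_k\to\omega_E\qquad\text{modulo }L_B.\tag{14}
$$

**Step 2: the whole sequence is slow.** Define
$$\widetilde F(w)=F_b(w)+\langle\omega,T(w)\rangle-\langle(\nu,\mu),w-\bar w\rangle,\qquad \Lambda_k=\frac{\Psi_k-\widetilde F(w^k)}{\sigma_k}.$$
Since $\nabla\widetilde F(\bar w)=0$, the increments of $\widetilde F(w^k)$ are $o(\sigma_k)$. By (8),

$$
\sigma_{k+1}\Lambda_{k+1}\le\sigma_k\Lambda_k-\kappa\sigma_kr_k^2+o(\sigma_k).\tag{15}
$$

We compute the limit of $\Lambda_k$ along a slow subsequence with constant faces. There $\|v^k-v^*(w^k)\|=o(\sigma_k)$. Concavity and the defining property of $\mu_v^k$ give
$$0\le\mathcal G(w^k)-H(s^k)\le\langle\nabla_vH(s^k),v^*(w^k)-v^k\rangle\le o(\sigma_k^2).$$
Since $\mu_u^k\perp L_D$ and $\mu_v^k\perp L_E$, relations (13) and (14) give
$$\langle\mu_v^k,u^k-v^k\rangle=\langle\mu_v^k-\mu_u^k,u^k-\bar u\rangle=-\sigma_k^2\langle\mu,\omega_D\rangle+o(\sigma_k^2),$$
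$$\langle\mu_v^k,\omega\rangle=\langle\mu_v^k-\mu_u^k,\omega_D\rangle=-\sigma_k\langle\mu,\omega_D\rangle+o(\sigma_k).$$
With $\bar P=P(\bar w)$, equations (9) and (12) now yield
$$\frac{V_k}{\sigma_k^2}\to-\langle\mu,\omega_D\rangle+\tfrac12\langle\bar P\omega,\omega\rangle,\qquad \frac{(F_b-\widetilde F)(w^k)}{\sigma_k}\to2\langle\mu,\omega_D\rangle-\langle\bar P\omega,\omega\rangle.$$
The sum depends only on $(D,E)$. Hence $\Lambda_k$ approaches a fixed finite set $\mathcal V$ along every slow subsequence.

Let $t\notin\mathcal V$, and suppose $\Lambda_k\le t<\Lambda_{k+1}$ infinitely often. Along these indices, (15) forces $r_k\to0$ and $\Lambda_{k+1}\to t$. The indices $k+1$ then form a slow subsequence, a contradiction.

Thus every level outside $\mathcal V$ is crossed upward only finitely often, and $\Lambda_k$ has a limit in $[-\infty,\infty]$. This limit is finite because slow subsequences exist. Inequality (15) now gives $r_k\to0$.

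**Step 3: the faces stop changing.** Suppose the pair $(D,E)$ is followed by $(D',E')$ infinitely often. Since $\|s^{k+1}-s^k\|=o(\sigma_k)$, the corresponding limits in (14) agree modulo $L_B$.

Hence $\omega_D$ lies in the tangent cones of both $D$ and $D'$ at $\bar u$. For polytopes, this implies $\omega_D\in L_{D\cap D'}$. Likewise $\omega_E\in L_{E\cap E'}$. By (N3), $L_{D\cap D'}+L_{E\cap E'}=L_C$. Comparing dimensions with (11) gives $D=D'$ and $E=E'$. ∎

**Lemma A.5.** *In the nondegenerate case of Lemma A.4, suppose that $D=B$ and that the Hessian of $F_b|_{\mathcal S}$ at $\bar w$ is positive definite. Then $\bar w$ is a strict local minimizer of $F_b$ on $\mathcal F$.*

*Proof.* By (11), $E=C$. By (14), $-\omega$ lies in the tangent cone $\mathcal K$ of $C$ at $\bar u$. By (N3), it lies in $\operatorname{ri}\mathcal K$.

For $u\in C$ and large $k$,
$$\langle\mu_u^k-\mu_v^k,u-\bar u\rangle=\langle\mu_u^k,u-u^k\rangle\ge0.$$
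So $\bar u$ minimizes $\langle\mu,\cdot\rangle$ over $C$, and (N3) shows that the minimizing face is $B$. Similarly, the minimizing face of $\langle\nu,\cdot\rangle$ over $X$ is $A$. On a polytope, a linear function grows at least linearly with the distance from its minimizing face.

Let $w$ be feasible and near $\bar w$. Then $u\in C$, and $\bar u$ also minimizes $\langle T(w),\cdot\rangle$ over $U$. This linear function is therefore nonnegative on $\mathcal K$. Since $-\omega\in\operatorname{ri}\mathcal K$, we get $-\langle\omega,T(w)\rangle\ge\kappa\|\Pi_CT(w)\|$. Consequently,
$$F_b(w)-\widetilde F(w)\ge\kappa\big(\|\Pi_CT(w)\|+\operatorname{dist}(x,A)+\operatorname{dist}(u,B)\big)\ge\kappa'\operatorname{dist}(w,\mathcal S),$$
where regularity gives the last inequality with some $\kappa'>0$.

Let $w'$ be a nearest point of $\mathcal S$. We have $\widetilde F=F_b$ on $\mathcal S$ and $\nabla\widetilde F(\bar w)=0$. Thus, near $\bar w$,
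$$F_b(w)\ge F_b(w')+\tfrac{\kappa'}2\|w-w'\|\ge F_b(\bar w)+\kappa\|w-\bar w\|^2.\qquad∎$$

#### A.5.3 The iteration on the final faces

When a projection onto a polytope lands in the relative interior of a face, it equals the projection onto that face's affine hull. After identification, the iteration on $\operatorname{aff}(A\times D\times E)$ is therefore

$$
s^{k+1}=\Phi(s^k)-\alpha\sigma_k\big(\Pi(\nabla F_b(w^k)+\xi^k),\,0\big).\tag{16}
$$

Here $\Pi=\Pi_{A\times D}$, and $\Phi$ is the smooth map
$$\Phi(w,v)=\big(w-\alpha\Pi\nabla_wH(w,v^+),\ v^+\big),\qquad v^+=v+\eta\Pi_E\nabla_vH(w,v).$$

The gradient of $H$ on this affine space vanishes on $\widehat{\mathcal S}=\{(x,u,u):(x,u)\in\mathcal S\}$. So $\widehat{\mathcal S}$ consists of fixed points of $\Phi$. Let $\bar s=(\bar w,\bar u)$, let $M=D\Phi(\bar s)$, and let $\mathcal T$ be the tangent space of $\widehat{\mathcal S}$ at $\bar s$.

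**Lemma A.6.** *If $D\ne B$, then $M$ has an eigenvalue of modulus greater than one. If $D=B$, then the map induced by $M$ on the quotient by $\mathcal T$ has spectral radius less than one.*

*Proof.* By (9), the quadratic part of $H$ at $\bar s$ is
$$\widehat H(\delta)=\langle DT(\bar w)\delta w,\delta u-\delta v\rangle-\tfrac12\langle\bar P(\delta u-\delta v),\delta u-\delta v\rangle.$$
The map $M$ is the step in Lemma A.2 for $\widehat H$ on $(L_A\times L_D)\times L_E$, with $h=0$ and the same constants. Its fixed points are the stationary points of $\widehat H$ on this space.

At such a point, differentiate along directions $(\delta x',\delta u',\delta u')$ with $(\delta x',\delta u')\in L_A\times L_B$. This shows that $DT(\bar w)^{\mathsf T}(\delta u-\delta v)\perp L_A\times L_B$. Regularity gives $\delta u=\delta v$, and this vector lies in $L_B$ by (11). The remaining equations give $DT(\bar w)\delta w\perp L_D+L_E=L_C$. Hence $\ker(M-I)=\mathcal T$.

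Let $Q$ be the merit function $V$ built from $\widehat H$. It is a quadratic form, invariant under translation by $\mathcal T$. Lemma A.2 therefore gives

$$
Q(M\delta)\le Q(\delta)-\kappa\operatorname{dist}(\delta,\mathcal T)^2,\qquad |Q(\delta)|=O\big(\operatorname{dist}(\delta,\mathcal T)^2\big).\tag{17}
$$

If $D=B$, the choice $\delta v=\delta u$ is allowed in the maximization defining $Q$, so $Q\ge0$. By (17), $\sqrt Q$ is a norm on the quotient in which $M$ is a strict contraction.

If $D\ne B$, choose $\delta u\in L_D\setminus L_E$. Choose $\zeta\in L_C\cap L_E^\perp$ with $\langle\zeta,\delta u\rangle<0$. By regularity, some $w'=(x',u')\in L_A\times L_B$ satisfies $\Pi_CDT(\bar w)w'=\zeta$. For every $\delta v\in L_E$,
$$\widehat H\big((0,\delta u)+tw',\ \delta v+tu'\big)=\widehat H\big((0,\delta u),\delta v\big)+t\langle\zeta,\delta u\rangle.$$
Maximizing over $\delta v$ and taking $t$ large shows that $Q$ takes a negative value. From such a point, (17) makes $-Q(M^j\delta)$ grow geometrically. The spectral radius of $M$ thus exceeds one. ∎

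**Lemma A.7.** *Suppose $D=B$. There are smooth coordinates $(t,\zeta)$ centered at $\bar s$, with $\widehat{\mathcal S}=\{\zeta=0\}$, in which (16) reads*

$$
\begin{aligned}
t^+&=t+O(\|\zeta\|^2)+\sigma\,\Theta_1(t,\zeta,\sigma,\xi),\\
\zeta^+&=N(t)\zeta+O(\|\zeta\|^2)+\sigma\,\Theta_2(t,\zeta,\sigma,\xi).
\end{aligned}\tag{18}
$$

*All terms are smooth, and $\|N(0)\|<1$ in a suitable norm. Moreover, $\Theta_1(0)=0$ and $\partial_t\Theta_1(0)=-\Sigma$, where $\Sigma$ is the Hessian of $F_b|_{\mathcal S}$ in the coordinate $t$.*

*Proof.* In any chart that flattens $\widehat{\mathcal S}$,
$$\Phi(t,\zeta)=\big(t+N_1(t)\zeta,\ N(t)\zeta\big)+O(\|\zeta\|^2).$$
Lemma A.6 gives $\|N(0)\|<1$ in a suitable norm. Replacing $t$ by $t+N_1(t)(I-N(t))^{-1}\zeta$ removes $N_1$ and gives (18). On $\widehat{\mathcal S}$, the kernel of $Dt$ is now the range of $D\Phi-I$.

To compute $\Theta_1$, fix a point of $\widehat{\mathcal S}$ near $\bar s$ and consider the symmetric form
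$$\mathfrak g(\tau,\delta)=\alpha^{-1}\langle\tau_w,\delta w\rangle-\langle\tau_v,(\eta^{-1}-P)\delta v\rangle.$$
It is positive definite on the tangent space of $\widehat{\mathcal S}$. Indeed, there $\|\tau_v\|\le\|\tau_w\|$, the form $P$ is positive on $L_B$, and $\alpha<\min_i\eta_i$.

Write $(D\Phi-I)\delta=(d_w,d_v)$. With Hessian blocks restricted to the face directions,
$$d_v=\eta(H_{vw}\delta w+H_{vv}\delta v),\qquad d_w=-\alpha\big(H_{ww}\delta w+H_{wv}(\delta v+d_v)\big).$$
Every tangent vector $\tau$ lies in the kernel of the restricted Hessian. Pairing it with $(\delta w,\delta v+d_v)$ gives
$$\alpha^{-1}\langle\tau_w,d_w\rangle=\langle\tau_v,(\eta^{-1}-P)d_v\rangle.$$
Thus $\mathfrak g(\tau,\cdot)$ vanishes on $\ker Dt$.

Finally, $\mathfrak g(\tau,(-\alpha\Pi\nabla F_b,0))=-\langle\tau_w,\nabla F_b\rangle$. So $\Theta_1(t,0,0,0)$ is the negative gradient of $F_b|_{\mathcal S}$ in the metric $\mathfrak g$. A linear change of $t$ makes this metric the identity at $t=0$. ∎

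For a run converging to $\bar s$, equation (18) eventually gives $\|\zeta^{k+1}\|\le\vartheta\|\zeta^k\|+O(\sigma_k)$ with $\vartheta<1$. Hence

$$
\|\zeta^k\|\le C_1\sigma_k\quad\text{for all large }k,\tag{19}
$$

where $C_1$ does not depend on the run.

#### A.5.4 Avoidance of nonoptimal limits

**Lemma A.8.** *Fix a nondegenerate critical point $\bar w$ and faces satisfying (11). Suppose that $D\ne B$, or that $D=B$ and $\Sigma$ has a negative eigenvalue. Then convergence to $\bar w$ with these final faces has probability zero.*

*Proof.* We construct regions $\Omega_j$ that eventually contain $s^j$ for every such run. We also construct a continuous, absolutely homogeneous function $\chi$ and a direction $\delta^\circ=(\delta w^\circ,0)$ with $\delta w^\circ\in L_A\times L_D$ and $\chi(\delta^\circ)>0$. They will have the following property.

**(∗)** For large $j$, suppose two states in $\Omega_j$ have a difference $\delta$ with $\chi(\delta)>0$. Then one step of (16), with the same $\xi^j$ for both, does not decrease $\chi(\delta)$.

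*Case $D\ne B$.* Split $\delta=\delta_1+\delta_2$ according to the eigenvalues of $M$ of modulus greater than one and at most one. Choose norms and $\kappa>0$ such that
$$\|M\delta_1\|\ge(1+3\kappa)\|\delta_1\|,\qquad \|M\delta_2\|\le(1+\kappa)\|\delta_2\|.$$
A left eigenvector of $M$ that vanishes on all $(\delta w,0)$ is a left eigenvector of $I-\eta\Pi_E\bar P$ on $L_E$. Its eigenvalue then lies in $[0,1)$. By Lemma A.6, some $\delta^\circ=(\delta w^\circ,0)$ must therefore have $\delta_1^\circ\ne0$.

Set $\chi(\delta)=\|\delta_1\|-\epsilon\|\delta_2\|$, with $\epsilon>0$ so small that $\chi(\delta^\circ)>0$. Let every $\Omega_j$ be the same small ball about $\bar s$. For large $j$, the Jacobian of (16) on this ball is as close to $M$ as we wish. Hence $\chi(\delta^+)\ge(1+2\kappa)\chi(\delta)$, which proves (∗).

*Case $D=B$.* Take differences in the coordinates of Lemma A.7, and let
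$$\Omega_j=\{\|t\|\le\varrho,\ \|\zeta\|\le C_1\sigma_j\}.$$
By (19), these convex regions eventually contain the run. The mean value theorem applied to (18) gives, for large $j$,
$$\|\delta t^+-(I-\sigma_j\Sigma)\delta t\|\le\sigma_j\big(\epsilon'\|\delta t\|+C_2\|\delta\zeta\|\big),$$
$$\|\delta\zeta^+\|\le\vartheta\|\delta\zeta\|+C_2\sigma_j\|\delta t\|.$$
Here $\vartheta<1$ and $C_2$ are fixed. We can make $\epsilon'$ arbitrarily small by taking $\varrho$ small and $j$ large.

Split $\delta t=\delta t_-+\delta t_+$ along the negative and positive eigenspaces of $\Sigma$. Let $\kappa>0$ be the smallest absolute eigenvalue, and define
$$\chi(\delta)=\|\delta t_-\|-\|\delta t_+\|-\epsilon\|\delta\zeta\|.$$
The map $\delta w\mapsto Dt(\bar s)(\delta w,0)$ is onto, because $\mathfrak g(\tau,(\delta w,0))=\langle\tau_w,\delta w\rangle/\alpha$ and $\tau\mapsto\tau_w$ is injective on $\mathcal T$. Choose $\delta^\circ$ whose $t$-component is a nonzero vector in the negative eigenspace.

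Take $\epsilon$ and $\epsilon'$ so small that $\chi(\delta^\circ)>0$ and $2\epsilon'+\epsilon C_2\le\kappa$. Then, for large $j$,
$$\chi(\delta^+)-\chi(\delta)\ge\sigma_j(\kappa-2\epsilon'-\epsilon C_2)\|\delta t\|+\big(\epsilon(1-\vartheta)-2C_2\sigma_j\big)\|\delta\zeta\|\ge0.$$
This proves (∗). After shrinking $\varrho$, any two states of $\Omega_j$ that differ by a nonzero multiple of $\delta^\circ$ in the original coordinates also have $\chi>0$ in the new ones.

*Conclusion in both cases.* Let $\mathcal E_k$ be the event that $s^j\to\bar s$ and that $s^j\in\Omega_j\cap\operatorname{ri}(A\times D\times E)$ for all $j>k$. Fix a large $k$ and all perturbations except $\xi^k$.

Suppose two values of $\xi^k$ both lead to $\mathcal E_k$ and differ by a nonzero multiple of $\delta w^\circ$. The two states at time $k+1$ then differ by a nonzero multiple of $\delta^\circ$. By (∗), the value of $\chi$ at their later differences stays bounded away from zero. This is impossible, since both runs converge to $\bar s$.

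The values of $\xi^k$ leading to $\mathcal E_k$ thus meet each line parallel to $\delta w^\circ$ at most once. They form a null set. Independence and the existence of a density give $\mathbb P(\mathcal E_k)=0$. Take the union over all large $k$. ∎

**Proof of Theorem 4.3.** Exclude the null sets in Theorem 4.2(iv) and Lemma A.3. Every run converges, and by Lemma A.4 its limit is a nondegenerate critical point. There are countably many possible limits and finitely many pairs of final faces.

By Lemma A.8 and (N1), almost surely $D=B$ and $\Sigma$ is positive definite. Lemma A.5 gives strict local minimality.

For the rate, use (18), (19) and $\|\xi^k\|=O(\sigma_k)$. For large $k$,
$$\|t^{k+1}\|\le(1-\kappa\sigma_k)\|t^k\|+O(\sigma_k^2).$$
Since $\rho<1$, we have $\sigma_k-\sigma_{k+1}=o(\sigma_k^2)$. Induction gives $\|t^k\|=O(\sigma_k)$. Together with (19), this proves the rate. ∎

**Proof of Corollary 4.4.** By Theorem 4.2 and (S), $(x^k,y^k)$ converges to a feasible point $(\bar x,\bar y)$. If LICQ holds there, the multiplier $\bar z$ is unique. All accumulation points lie in $\mathcal F$, so $w^k\to\bar w=(\bar x,\bar y,\bar z)$.

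The preceding proof now applies, using the last part of Lemma A.3. Outside an event of probability zero, $\bar w$ is a strict local minimizer on $\mathcal F$, with the stated rate.

Finally, let feasible points of the tilted problem (1) tend to $(\bar x,\bar y)$. By (S), they have multipliers in $Z$. By compactness and uniqueness, these multipliers tend to $\bar z$. Strict local minimality therefore passes to (1). ∎

### A.6 Proof of Theorem 5.1

Let $\ell$ be a Lipschitz constant of $\nabla H_0$. Since $H(x,v^*,v^*)=0$, smoothness and the normal cone argument of Lemma 2.2 give
$$\mathcal G\le R\|e\|+\ell\|e\|^2.$$
Strong concavity gives $\mathcal G>0$ whenever $e\ne0$.

For $\varepsilon\in(0,1]$, let $\mathcal B'_\varepsilon$ consist of the tilts in $[-1,1]^d$ for which some $w$ satisfies $\mathcal G\le\varepsilon^2$ and $R<\varepsilon\|e\|$. Choose such a point $w(a,\varepsilon)$ definably, and put $h=\sqrt{\mathcal G}/\varepsilon\in(0,1]$. Then $\varepsilon h\le\sqrt{1+\ell}\,\|e\|$.

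Differentiating $\varepsilon^2h^2=\mathcal G$ as in the proof of Theorem 2.3 gives
$$1\le\varepsilon\big(2\sqrt{1+\ell}\,\|\nabla_ah\|+\|D_aw\|\big)$$
almost everywhere on $\mathcal B'_\varepsilon$. By Lemma A.1(i), $\operatorname{vol}(\mathcal B'_\varepsilon)=O(\varepsilon)$.

Almost every tilt therefore lies outside some $\mathcal B'_\varepsilon$. For such a tilt, $\mathcal G\le\varepsilon^2$ implies $\|e\|\le R/\varepsilon$, and hence $\mathcal G\le(\varepsilon^{-1}+\ell\varepsilon^{-2})R^2$. ∎
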